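\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Derandomizing Stable Matrices:\\ An Explicit $L_0$-Robust Transform of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $0<p<2$ and $\epsilon>0$ we construct, in deterministic polynomial time, a matrix $A$ with $n$ columns and $O(n)$ rows such that, for \emph{every} $x\ne0$, the histogram of $Ax/\norm{x}_p$ is $\epsilon$-close to the $p$-stable law. This gives explicit $(1+\epsilon)$-embeddings of $\ell_p^n$ into $\ell_1^{O(n)}$ for all $1<p<2$, which derandomizes the 1982 theorem of Johnson and Schechtman. It also gives explicit real codes of constant rate for which linear programming corrects any fraction of adversarial errors below $0.239\ldots$, the sharp threshold of Gaussian matrices. A version with $\epsilon n$ rows recovers $\Omega(n)$-sparse signals under the same fraction of errors. The endpoint $p=2$, an explicit form of Kashin's theorem, remains open.
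\end{abstract}

\section{Introduction}

An adversary with an $L_0$ budget chooses a limited number of coordinates and overwrites them with any values it likes. Bafna, Murtagh and Vyas \cite{BMV18} studied this model in order to protect image classifiers. They showed how to recover the $k$ largest Fourier coefficients of a signal of length $n$ after $t$ corruptions, as long as $kt$ is at most a small multiple of $n$. The Fourier basis cannot do better in general, because a $k$-sparse spectrum may belong to a signal with only $n/k$ nonzero samples \cite{DS89}.

If we may choose the transform, the situation is much better. A Gaussian matrix with $O(n)$ rows encodes $n$ real numbers so that a linear program corrects a constant fraction of errors \cite{CT05}, and the largest such fraction is $\rho^*=0.239\ldots$ \cite{DMT07}. The reason is that every vector in the range of the matrix has a nearly Gaussian histogram. No efficient way to verify this for a sampled matrix is known. Finding explicit matrices that behave in this way, with a linear number of rows, is a basic problem both in robust recovery and in the theory of normed spaces.

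We construct such matrices for every stable law of index $p<2$. These laws come arbitrarily close to the Gaussian law. The construction has three main consequences.
\begin{itemize}
\item \textbf{The Gaussian decoding threshold at constant rate.} For each $\rho<\rho^*$ we get an explicit matrix with $O(n)$ rows for which $\ell_1$ regression corrects every pattern of errors on a $\rho$ fraction of the rows.
\item \textbf{Linear sparsity together with a linear budget.} With $\epsilon n$ rows, a linear program recovers approximately $\Omega(n)$-sparse signals when a $\rho$ fraction of the measurements is corrupted.
\item \textbf{Explicit embeddings of linear dimension.} For $1<p<2$, the space $\ell_p^n$ embeds explicitly into $\ell_1^{O(n)}$ with distortion $1+\epsilon$, and into $\ell_1^{(1+\epsilon)n}$ with constant distortion.
\end{itemize}

Section~\ref{sec:overview} states the results, compares them with earlier work and describes their limits. Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:apps} derives the applications.

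\paragraph{Notation} We write $\norm{x}_p=(\sum_i|x_i|^p)^{1/p}$, and $\norm{x}_0$ for the number of nonzero entries. As in \cite{BMV18}, $x_{t(k)}$ is obtained from $x$ by deleting its $k$ largest entries in absolute value. The \emph{histogram} of a vector is the law of a uniformly random coordinate. The symmetric $p$-stable variable $S_p$ is defined by $\E\exp(\ii\theta S_p)=\exp(-|\theta|^p)$. For a matrix $B$ with $N$ rows, let
\[
\chi_B(x)=\frac1N\sum_{r=1}^N\exp\big(\ii(Bx)_r\big).
\]
We call $B$ \emph{balanced} if $N$ is a power of two and the multiset of rows is invariant under negation. In that case $\chi_B$ is real. A family of matrices is \emph{explicit} if a deterministic algorithm outputs its entries to $b$ bits in time $\mathrm{poly}(n,b)$. The parameters $p$ and $\epsilon$ are fixed, and in statements about running time $p$ is rational.

\section{Overview}\label{sec:overview}

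\subsection{Explicit Stable Matrices}

\paragraph{Problem Setup:} If $a$ has independent entries distributed as $S_p$, then $\langle a,x\rangle$ is distributed as $\norm{x}_pS_p$. We want to reproduce this behavior, for all $x$ at once, with a short list of vectors $a$.

\begin{problem}[Main Problem]\label{prob:main}
Construct an explicit $N\times n$ matrix $A$, with $N=O(n)$, such that the histogram of $Ax$ is close to the law of $\norm{x}_pS_p$ for every $x\in\R^n$.
\end{problem}

Such a matrix is injective, so $N\ge n$ is necessary. In the language of pseudorandomness, the problem asks for seed length $\log_2n+O(1)$.

\paragraph{Related Work:} Random constructions show that $\ell_2^n$ embeds into $\ell_1^{O(n)}$ with constant distortion \cite{Kas77}, and even with distortion $1+\epsilon$ \cite{FLM77}. Johnson and Schechtman \cite{JS82} proved the latter statement for $\ell_p^n$ with $1<p<2$, and Pisier \cite{Pis83} gave a proof based on a series representation of stable variables. Random embeddings into dimension $(1+\epsilon)n$ with constant distortion appear in \cite{JS03,FG11}.

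Work on explicit constructions has concentrated on $p=2$. Indyk \cite{Ind07} obtains distortion $1+o(1)$ with $n\,2^{(\log\log n)^{O(1)}}$ rows. Guruswami, Lee and Razborov \cite{GLR10} obtain $O(n)$ rows with distortion $(\log n)^{O(\log\log\log n)}$. Indyk and Szarek \cite{IS10} make both parameters constant by using $n^\gamma$ random bits. The deterministic problem is still listed as open in \cite{Bha26}. Expanders give explicit real codes that correct a small constant fraction of errors \cite{BGIKS08}, and explicit $\ell_p$-spread subspaces for $p$ close to $1$ \cite{GMM22}. For the restricted isometry property, on which the analysis in \cite{BMV18} rests, a recent explicit construction with $m$ rows reaches sparsity $m^{2/3-o(1)}$ \cite{KM26}.

Stable projections were derandomized for streaming algorithms by Indyk \cite{Ind06} and by Kane, Nelson and Woodruff \cite{KNW10}. The second paper shows that bounded independence suffices. Enumerating the seeds then gives polynomially many rows, with an exponent that depends on the accuracy. We know of no earlier explicit embedding of $\ell_p^n$ into $\ell_1^{O(n)}$ with constant distortion for any $p>1$.

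\paragraph{Our Techniques:} A stable variable is a sum of independent Poisson jumps of all sizes, the representation used in \cite{Pis83}. We sort the jumps into $O(\log\log n)$ windows. In the window with parameter $K$, a row contains about $K$ jumps, and their sizes agree up to a small power of $K$.

The main step simulates one window with only $O(nK^{-\beta})$ rows, for a small $\beta>0$. An extractor distributes the coordinates among buckets of size slightly above $K$. Inside a bucket we use a matrix defined by one polynomial over a prime field. Weil's bound gives this matrix two properties. Its columns are almost $d$-wise independent, as in the character constructions of \cite{AGHP92}. This handles the few large coordinates of $x$, by an argument in the spirit of \cite{KNW10}. Its operator norm is also nearly optimal. This handles all the other coordinates, whose $\ell_2$ mass is small because $p<2$.

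It remains to add the windows as though they were independent. We use the expander product of Impagliazzo, Nisan and Wigderson \cite{INW94}, and test it on characteristic functions, as in \cite{GKM15}. Each product multiplies the number of rows, so the order matters. We start with the window that has the fewest rows. The $j$th window then pays a factor $2^{O(j^2)}$, while its saving $K^{-\beta}$ is doubly exponential in $j$. The total therefore stays linear.

\begin{algorithm}
\caption{Construction of the matrix}\label{alg}
\textbf{Input:} A power of two $n$, and constants $H,\beta,K_0$ that depend on $p$ and $\epsilon$.\\
\textbf{Output:} A matrix $A$ with $n$ columns.
\begin{algorithmic}[1]
\State Start a list with the matrices of Lemma~\ref{lem:first} for the window $(0,K_0/n]$
\State $j\gets0$
\While{$K_j<Hn$}
\State $j\gets j+1$ and $K_j\gets\min(K_{j-1}^{1+\beta},Hn)$
\State Append the matrix of Lemma~\ref{lem:window} for the window $(K_{j-1}/n,K_j/n]$
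\EndWhile
\State \textbf{return} the matrix that Lemma~\ref{lem:sum} forms from the list
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $0<p<2$ and $0<\epsilon<1$. There are constants $C,c>0$ depending on $p$ and $\epsilon$, and a constant $L_p$ depending only on $p$, with the following properties.
\begin{enumerate}
\item For every $n$ there is an explicit $N\times n$ matrix $A$ with $N\le Cn$ such that, whenever $\norm{x}_p=1$,
\begin{align}
\big|\Pr\nolimits_r[(Ax)_r\le s]-\Pr[S_p\le s]\big|&\le\epsilon&&\text{for all }s\in\R,\label{eq:cdf}\\
\Pr\nolimits_r[\,|(Ax)_r|>s]&\le L_ps^{-p}&&\text{for all }s>0.\label{eq:tail}
\end{align}
Here $r$ is a uniformly random row.
\item If $p>1$ and $n$ is large, there is an explicit matrix with $\epsilon n/2\le N\le\epsilon n$ for which \eqref{eq:tail} holds whenever $\norm{x}_p=1$, and \eqref{eq:cdf} holds if in addition $\norm{x}_1\le c\,n^{1-1/p}$.
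\end{enumerate}
In both cases $Ax$ can be computed with $O(n^{1+\epsilon})$ arithmetic operations.
\end{theorem}

By H\"older's inequality, the extra condition in part 2 holds for every $x$ with at most $c^{p/(p-1)}n$ nonzero entries. Rounding the entries of $A$ to within $\delta/n$ moves each coordinate of $Ax$ by at most $\delta\norm{x}_p$, so finite precision causes no difficulty.

\subsection{Decoding against $L_0$ adversaries}

Let $Z$ be a standard Gaussian and put $\rho^*=\Pr[|Z|>\sqrt{2\ln2}\,]=0.239\ldots$. Dwork, McSherry and Talwar \cite{DMT07} proved that $\rho^*$ is the sharp threshold for $\ell_1$ decoding with Gaussian matrices. Karmalkar and Price \cite{KP19} obtained the same threshold for sparse signals and dense noise. We reach it without randomness.

\begin{theorem}\label{thm:decode}
Fix $\rho<\rho^*$ and $0<\epsilon<1$. For every $p<2$ close enough to $2$ there are constants $C,c>0$ such that the following holds for large $n$. In both parts, $A$ is an explicit $N\times n$ matrix with $\norm{Az}_1/N\le C\norm{z}_p$ for all $z$. We observe $y=Ax+e+\xi$, where $x$ and $\xi$ are arbitrary and $\norm{e}_0\le\rho N$.
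\begin{enumerate}
\item One can take $N\le Cn$ so that every minimizer $x'$ of $\norm{y-Ax'}_1$ satisfies
\[
\norm{x-x'}_p\le C\norm{\xi}_1/N.
\]
\item One can take $\epsilon n/2\le N\le\epsilon n$ and $\lambda=\Theta(n^{1/p-1})$ so that every minimizer $x'$ of $\norm{y-Ax'}_1/N+\lambda\norm{x'}_1$ satisfies, for all $k\le cn$,
\[
\norm{x-x'}_p\le C\big(n^{1/p-1}\norm{x_{t(k)}}_1+\norm{\xi}_1/N\big).
\]
\end{enumerate}
\end{theorem}

Neither bound depends on the size of the corruptions. In part 2 the sparsity and the adversary's budget are both linear in $n$, whereas in the Fourier basis their product is $O(n)$. Our matrices are not orthonormal, so the theorem applies when the encoding or the measurements can be designed.

\subsection{Embeddings and the Euclidean Case}

\begin{theorem}\label{thm:embed}
Let $0<\epsilon<1$.
\begin{enumerate}
\item For $0<q<p<2$, there is an explicit linear embedding of $\ell_p^n$ into $\ell_q^N$ with distortion $1+\epsilon$ and $N=O_{p,q,\epsilon}(n)$.
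\item For $1<p<2$, there is an explicit linear embedding of $\ell_p^n$ into $\ell_1^N$ with distortion $O_{p,\epsilon}(1)$ and $N\le(1+\epsilon)n$.
\end{enumerate}
\end{theorem}

As $p\to2$, the law of $S_p$ tends to that of $\sqrt2Z$. Theorem~\ref{thm:main} therefore gives, for each $\epsilon$, an explicit subspace of proportional dimension in which every nonzero vector has a histogram $\epsilon$-close to a Gaussian.

We do not obtain Euclidean sections of constant distortion. The width of that Gaussian is proportional to $\norm{x}_p$ and not to $\norm{x}_2$, and our constant $C$ diverges as $p\to2$. The dependence of $C$ on $\epsilon$ is also far worse than for random matrices.

\section{Proof of Main Result}\label{sec:proof}

We use three known results.

\begin{theorem}[Expanders {\cite{GG81}, \cite[Section 8]{HLW06}}]\label{thm:gg}
For every perfect square $V$ there is an explicit $8$-regular multigraph on $V$ vertices whose normalized adjacency operator has norm at most $5\sqrt2/8<1$ on functions of mean zero.
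\end{theorem}

\begin{theorem}[High min-entropy extractors \cite{RVW00}]\label{thm:rvw}
Let $M\le n$ be powers of two and let $0<\eta<1$. There are a power of two $D$ with
\[
\log D\le\mathrm{poly}\big(\log\log(4n/M),\log(1/\eta)\big)
\]
and a map $\Gamma:[n]\times[D]\to[M]$, computable in time $\mathrm{poly}(n,D)$, with the following property. If a random $i\in[n]$ takes each value with probability at most $1/M$, and $z\in[D]$ is uniform and independent of $i$, then $\Gamma(i,z)$ is within total variation distance $\eta$ of uniform.
\end{theorem}

By ignoring bits of $z$, we may replace $D$ with any larger power of two.

\begin{theorem}[Weil's bound and completion {\cite[Chapters 11 and 12]{IK04}}]\label{thm:weil}
Let $P$ be prime and let $f\in\F_P[X]$ have degree $m$, with $2\le m<P$. For $1\le R\le P$, the sum $\sum_{0\le\sigma<R}\exp(2\pi\ii f(\sigma)/P)$ has modulus $O(m\sqrt P\log P)$. For $R=P$ its modulus is at most $(m-1)\sqrt P$.
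\end{theorem}

Fix $0<p<2$ and a working accuracy $0<\eta<1$. By padding $x$ with zeros, we may assume that $n$ is a power of two. Put
\[
c_p=\int_0^\infty(1-\cos s^{-1/p})\,ds,\qquad g(s)=(c_ps)^{-1/p}.
\]
The integral converges because $2/p>1$. For an interval $I\subseteq(0,\infty)$, which we call a \emph{window}, let
\[
\psi_I(x)=\sum_{i}\int_I\big(1-\cos(x_ig(s))\big)\,ds.
\]
We use the same notation for a scalar $x$. The quantity $\psi_I(x)$ is nonnegative and additive in $I$, and a change of variables gives
\begin{equation}\label{eq:levy}
\psi_{(0,\infty)}(x)=\norm{x}_p^p.
\end{equation}
Our goal for each window is a matrix $B$ with $\chi_B\approx\exp(-\psi_I)$. We will often use that $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for numbers of modulus at most $1$.

We begin with the matrix used inside a bucket. A \emph{profile} is an odd function $Q:\R/\Z\to[-1,1]$ such that the circle can be cut into at most five arcs on each of which $Q$ is monotone.

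\begin{lemma}[One bucket]\label{lem:bucket}
There are an even integer $d$ and a number $\beta_0>0$, depending on $p$ and $\eta$, such that the following holds for $0<\beta\le\beta_0$ and all $K$ large in terms of $p,\eta,\beta$. Let $P\in[K,2K^{1+4\beta}]$ be prime, let $R\in[K^{1-\beta}/2,K^{1-\beta}]$ be an integer, and let $Q$ be a profile. Define
\[
G_{\sigma,l}=Q\Big(\frac{(\sigma+l)^{d+1}}P\Big)\quad(0\le\sigma<R,\ l\in\F_P),
\qquad
w(z)=\int_0^1\big(1-\cos(zQ(\theta))\big)\,d\theta.
\]
Then for every $v\in\R^{P}$,
\begin{equation}\label{eq:bucket}
\Big|\E_\sigma\cos(Gv)_\sigma-\prod_l\big(1-w(v_l)\big)\Big|\le\eta\sum_lw(v_l)+K^{-6\beta}\norm{v}_p^p.
\end{equation}
\end{lemma}

\begin{proof}
Choose an even $d$ with $2^d\ge(280/\eta)\exp(280/\eta)$, and set
\[
\alpha=\frac1{30d},\qquad a=\frac{\alpha(2-p)}{10},\qquad\beta_0=\frac{a\min(p,2-p)}{20}.
\]
Implied constants may depend on $d$.

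\emph{Two consequences of Weil's bound.} Suppose that $h:\R/\Z\to\R$ has supremum norm and total variation at most $\Lambda$, where $\Lambda\ge1$. Expand $h(z/P)=\sum_{|b|<P/2}\hat h(b)\exp(2\pi\ii bz/P)$. Summation by parts gives $|\hat h(b)|=O(\Lambda/|b|)$ for $b\ne0$. Hence $\sum_b|\hat h(b)|=O(\Lambda\log P)$. Also $|\hat h(0)-\int h|\le\Lambda/P$.

Let $l_1,\dots,l_m\in\F_P$ be distinct, with $m\le d$, and let $(b_1,\dots,b_m)\ne0$. The polynomial $\sum_jb_j(X+l_j)^{d+1}$ has degree at least $2$. Indeed, its coefficients at $X^{d+1},\dots,X^2$ are nonzero multiples of $\sum_jb_jl_j^k$ for $k=0,\dots,d-1$, and by Vandermonde these sums cannot all vanish. Expanding functions $h_1,\dots,h_m$ as above and applying Theorem~\ref{thm:weil}, we get
\begin{equation}\label{eq:indep}
\Big|\E_\sigma\prod_{j=1}^mh_j\Big(\frac{(\sigma+l_j)^{d+1}}P\Big)-\prod_{j=1}^m\int h_j\Big|
=O\Big(\Lambda^d(\log P)^{d+1}\frac{\sqrt P}R\Big).
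\end{equation}
Since $Q$ is odd, $\hat Q(0)=0$. The complete Weil bound then shows that every normalized Fourier coefficient of $f(z)=Q(z^{d+1}/P)$ is $O(\log P/\sqrt P)$. The $P\times P$ matrix $(f(\sigma+l))$ is a circulant with permuted columns, so its norm is $O(\sqrt P\log P)$. As $P/R\le4K^{5\beta}$, for large $K$ we have
\begin{equation}\label{eq:op}
\E_\sigma(Gv)_\sigma^2\le K^{6\beta}\norm{v}_2^2\qquad\text{for all }v.
\end{equation}

\emph{Very large and very small vectors.} Write $V=\norm{v}_p$ and $W=\sum_lw(v_l)$. If the $\theta_l$ are independent and uniform on $\R/\Z$, then by symmetry
\[
\prod_l\big(1-w(v_l)\big)=\E\cos\sum_lv_lQ(\theta_l),\qquad\E\Big(\sum_lv_lQ(\theta_l)\Big)^2\le\norm{v}_2^2.
\]
The left side of \eqref{eq:bucket} is at most $2$. So the claim is trivial if $W\ge2/\eta$, and also if $V\ge K^a$, because $ap\ge20\beta$. If $V\le K^{-a}$, we use $0\le1-\cos z\le z^2/2$, the bound \eqref{eq:op} and $\norm{v}_2\le V$. They show that the left side is at most
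\[
K^{6\beta}V^2\le K^{6\beta-a(2-p)}V^p\le K^{-6\beta}V^p.
\]
We may therefore assume that $W\le2/\eta$ and $K^{-a}\le V\le K^a$. In this range $K^{-6\beta}V^p\ge K^{-3a}$, so it suffices to bound the left side by $\eta W+K^{-3a}$.

\emph{Small coordinates.} Let $J=\{l:|v_l|>K^{-\alpha}\}$. Then $|J|\le K^{2a+2\alpha}$ and
\[
\sum_{l\notin J}v_l^2\le K^{-\alpha(2-p)}V^p\le K^{-8a}.
\]
Cosine is $1$-Lipschitz. By \eqref{eq:op}, deleting the coordinates outside $J$ changes each of the two terms on the left of \eqref{eq:bucket} by at most $K^{3\beta-4a}=o(K^{-3a})$.

\emph{Large coordinates.} For $l\in J$, obtain $Z_l(\theta)\in[-\pi,\pi]$ from $v_lQ(\theta)$ by subtracting the nearest multiple of $2\pi$, with ties broken toward zero. The function $Z_l$ is odd and has variation $O(1+|v_l|)=O(K^a)$. Since $z^2\le5(1-\cos z)$ on $[-\pi,\pi]$, we have $\int Z_l^2\le5w(v_l)$. Put
\[
S=\sum_{l\in J}Z_l\Big(\frac{(\sigma+l)^{d+1}}P\Big),\qquad S_*=\sum_{l\in J}Z_l(\theta_l).
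\]
It remains to compare $\E\cos S$ with $\E\cos S_*$. For $m\le d$, expand $S^m$ and apply \eqref{eq:indep} to each term, taking the $h_j$ to be powers of the $Z_l$. This gives
\[
|\E S^m-\E S_*^m|=O\big(K^{(3a+2\alpha)d}\,K^{-1/2+3\beta}(\log K)^{d+1}\big)=O(K^{-1/3}),
\]
because $(3a+2\alpha)d\le1/10$ and $3\beta\le1/100$. Now $\cos z$ differs from a polynomial of degree less than $d$ by at most $z^d/d!$. Hence
\[
|\E\cos S-\E\cos S_*|\le2\,\E S_*^d/d!+O(K^{-1/3}).
\]
On $[-\pi,\pi]$ we have $\cosh2z\le1+28z^2$. By independence and symmetry,
\[
\frac{2^d\,\E S_*^d}{d!}\le\E\cosh(2S_*)-1=\prod_{l\in J}\E\cosh(2Z_l)-1\le\exp(140W)-1\le140W\exp(280/\eta).
\]
Our choice of $d$ gives $2\,\E S_*^d/d!\le\eta W$. Finally $K^{-1/3}=o(K^{-3a})$, which completes the proof.
\end{proof}

From now on we fix $0<\beta\le\beta_0$ and a constant $H\ge1$. The next lemma simulates a whole window with far fewer than $n$ rows.

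\begin{lemma}[One window]\label{lem:window}
Let $K$ be large in terms of $p,\eta,\beta,H$. Let $I=(K'/n,K/n]$, where $K^{1-\beta}\le K'<K\le Hn$. There is an explicit balanced matrix $B$ with at most $2HnK^{-\beta}$ rows such that, for every $x\in\R^n$,
\begin{align}
1-\chi_B(x)&\le2\psi_I(x)+K^{-\beta}\norm{x}_p^p,\label{eq:w1}\\
\big|\chi_B(x)-\exp(-\psi_I(x))\big|&\le5\eta\,\psi_I(x)+K^{-\beta}\big(\norm{x}_p^p+4\big).\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $M$ be the largest power of two that is at most $\max(1,n/K^{1+\beta})$. Let $D\in[K^{2\beta},2K^{2\beta})$ and $R\in(K^{1-\beta}/2,K^{1-\beta}]$ be powers of two, and let $P\in[K^{1+4\beta},2K^{1+4\beta}]$ be prime. Then
\begin{equation}\label{eq:params}
\frac{nD}M\le4K^{1+3\beta},\qquad\frac MD\cdot\frac Kn\le K^{-\beta}.
\end{equation}
When $M=1$, the second inequality uses $K/n\le H\le K^\beta$.

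Since $n/M\le2K^{1+\beta}$ and $K$ is large, Theorem~\ref{thm:rvw} gives a map $\Gamma:[n]\times[D]\to[M]$ with this $D$. The \emph{bucket} of $b\in[M]$ is $\Gamma^{-1}(b)$. Call it \emph{crowded} if it has more than $P$ elements. By \eqref{eq:params} and Markov's inequality, the fraction of crowded buckets is at most $4K^{-\beta}\le\eta$. In each of the other buckets, label the elements by distinct members of $\F_P$.

Put $u=g(K'/n)$. Define an odd function $Q$ by setting, for $0\le\theta\le1/2$,
\[
Q(\theta)=\begin{cases}g(2D\theta/M)/u&\text{if }2D\theta/M\in I,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:params}, all of $I$ is reached with $\theta<1/2$. The function $Q$ is a profile, and
\begin{equation}\label{eq:wpsi}
w(ux_i)=\frac MD\,\psi_I(x_i)\le2K^{-\beta}.
\end{equation}
For an uncrowded bucket $b$, let $v^b\in\R^P$ have the entry $ux_i$ at the label of each $(i,z)\in\Gamma^{-1}(b)$, and zeros elsewhere. For a crowded bucket, let $v^b=0$. With $G$ as in Lemma~\ref{lem:bucket}, the rows of $B$ are the linear forms
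\[
x\mapsto\pm(Gv^b)_\sigma,\qquad b\in[M],\quad0\le\sigma<R.
\]
There are $2MR\le2HnK^{-\beta}$ of them.

\emph{Analysis.} Write $\psi=\psi_I(x)$ and $W_b=\sum_lw(v^b_l)$, and let $b$ be uniform. By \eqref{eq:wpsi}, $\E_bW_b\le\psi$. Since $u^p\le nK^{\beta-1}/c_p$, the bound \eqref{eq:params} gives
\[
\E_b\norm{v^b}_p^p\le\frac DM\,u^p\norm{x}_p^p\le K^{5\beta}\norm{x}_p^p.
\]
Averaging Lemma~\ref{lem:bucket} over $b$, we obtain
\begin{equation}\label{eq:avg}
\Big|\chi_B(x)-\E_b\prod_l\big(1-w(v_l^b)\big)\Big|\le\eta\psi+K^{-\beta}\norm{x}_p^p.
\end{equation}
The product is at least $1-W_b$, which proves \eqref{eq:w1}. By \eqref{eq:wpsi}, the product differs from $\exp(-W_b)$ by at most $\frac12\sum_lw(v^b_l)^2\le\eta W_b$. So \eqref{eq:w2} follows from \eqref{eq:avg} once we show that
\begin{equation}\label{eq:even}
\E_b|W_b-\psi|\le3\eta\psi+4K^{-\beta}.
\end{equation}
If $\psi<2K^{-\beta}$, the left side is at most $2\psi\le4K^{-\beta}$. Otherwise, choose $i$ with probability $\psi_I(x_i)/\psi$. Since $\psi_I(x_i)\le2K/n$, each of these probabilities is at most $\min(1,K^{1+\beta}/n)\le1/M$. Let $\mu_b=\Pr[\Gamma(i,z)=b]$ for uniform $z$. Theorem~\ref{thm:rvw} gives $\E_b|M\mu_b-1|\le2\eta$. By \eqref{eq:wpsi}, $W_b=M\mu_b\psi$ for every uncrowded bucket. The crowded buckets contribute at most $\eta\psi$, and \eqref{eq:even} follows.
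\end{proof}

Lemma~\ref{lem:window} requires $K$ to be large. In the remaining window a row has a bounded expected number of jumps, and we generate them one at a time.

\begin{lemma}[The first window]\label{lem:first}
There is a constant $C_p$ with the following property. For every positive integer $K_0$ there are explicit balanced matrices $B_1,\dots,B_T$, with $T=O_{p,\eta}(K_0)$ and $O_{p,\eta}(n)$ rows each, such that for all $x$,
\[
\sum_{j=1}^T\big(1-\chi_{B_j}(x)\big)\le C_p\norm{x}_p^p,\qquad
\Big|\prod_{j=1}^T\chi_{B_j}(x)-\exp\big(-\psi_{(0,K_0/n]}(x)\big)\Big|\le\eta+2\eta\norm{x}_p^p.
\]
\end{lemma}

\begin{proof}
Let $F(s)=1-\cos g(s)$. It lies between $0$ and the nonincreasing function $\min(2,g^2/2)$, whose integral over $(0,\infty)$ we call $C_p$. Define
\[
\omega(h)=\int_0^\infty\big|F(s)-F(h\lceil s/h\rceil)\big|\,ds.
\]
Then $\omega\le C_p$, and $\omega(h)\to0$ as $h\to0$ by dominated convergence. Choose $h_0\le1$ such that $\omega(h)\le\eta$ for $h\le h_0$. Let $\kappa\le1$ be a power of $1/2$ with $C_p\kappa\le\eta h_0$, and put $T=K_0/\kappa$.

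The matrix $B_j$ consists of the $2n$ forms $x\mapsto\pm g(j\kappa/n)x_i$, padded with zero rows to a total of $2n/\kappa$. Thus
\[
w_j:=1-\chi_{B_j}(x)=\frac\kappa n\sum_i\big(1-\cos(x_ig(j\kappa/n))\big)\le2\kappa.
\]
The sum $\sum_jw_j$ is a Riemann sum for $\psi_{(0,K_0/n]}(x)$ with mesh $\kappa/n$. For a coordinate with $a=|x_i|^p>0$, the integrand is $F(s/a)$. Its Riemann sum is at most $C_pa$, and the error is at most
\[
a\,\omega\Big(\frac\kappa{na}\Big)\le\eta a+\frac{C_p\kappa}{nh_0}\le\eta a+\frac\eta n.
\]
Summing over $i$ gives the first claim, and shows that $|\sum_jw_j-\psi_{(0,K_0/n]}(x)|\le\eta\norm{x}_p^p+\eta$. Finally, $\prod_j(1-w_j)$ differs from $\exp(-\sum_jw_j)$ by at most $\frac12\sum_jw_j^2\le\kappa C_p\norm{x}_p^p\le\eta\norm{x}_p^p$.
\end{proof}

The last lemma adds the pieces together. Its bound on the number of rows is a maximum over the pieces, and each piece pays only for its own position in the list.

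\begin{lemma}[Adding the windows]\label{lem:sum}
Let $B_1,\dots,B_m$ be balanced matrices with $n$ columns and $N_1,\dots,N_m$ rows. One can construct a matrix $A$ with at most $\max_jN_j(2/\eta)^{O(j^2)}$ rows, in time polynomial in its size, such that for all $x$,
\[
\Big|\chi_A(x)-\prod_j\chi_{B_j}(x)\Big|\le\eta,\qquad
1-\operatorname{Re}\chi_A(x)\le3\sum_j\big(1-\chi_{B_j}(x)\big).
\]
\end{lemma}

\begin{proof}
Put $A_m=B_m$. For $j=m-1,\dots,1$ we build $A_j$ as follows, and we output $A=A_1$. Let $V$ be the least power of four that is at least the number of rows of both $B_j$ and $A_{j+1}$. Repeat the rows of each matrix equally often, so that both have $V$ rows. Take a power of the graph of Theorem~\ref{thm:gg} whose norm on functions of mean zero is at most $\lambda_j=\eta2^{-j}$. Its degree $d_j$ is a power of two of size $(2^j/\eta)^{O(1)}$. For each directed edge $(r,r')$, the matrix $A_j$ has one row, equal to row $r$ of $B_j$ plus row $r'$ of $A_{j+1}$.

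The number of rows of $A_j$ is a power of two, and it is at most $2d_j$ times the larger of the two row counts. By induction, $A$ has at most $\max_jN_j(2/\eta)^{O(j^2)}$ rows.

Fix $x$, and let $f(r)=\exp(\ii(B_jx)_r)$ and $f'(r')=\exp(\ii(A_{j+1}x)_{r'})$. The spectral bound gives
\[
\big|\chi_{A_j}(x)-\chi_{B_j}(x)\chi_{A_{j+1}}(x)\big|\le\lambda_j\sqrt{\operatorname{Var}f\cdot\operatorname{Var}f'}.
\]
Both variances are at most $1$ and $\sum_j\lambda_j\le\eta$, so the first claim follows.

For the second, put $b_j=1-\chi_{B_j}(x)$ and $a_j=1-\operatorname{Re}\chi_{A_j}(x)$. Then $\operatorname{Var}f\le\E|f-1|^2=2b_j$, and likewise $\operatorname{Var}f'\le2a_{j+1}$. Since $\chi_{B_j}(x)$ is real,
\[
a_j\le b_j+a_{j+1}+2\lambda_j\sqrt{b_ja_{j+1}}\le(1+\lambda_j)(b_j+a_{j+1}).
\]
Iterating gives $a_1\le\exp(\eta)\sum_jb_j\le3\sum_jb_j$.
\end{proof}

\begin{proof}[Proof of the main theorem]
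We choose the constants in the following order. By L\'evy's continuity theorem, and because $S_p$ has a continuous distribution function, there is an $\eta\in(0,1)$ with this property: any random variable $Y$ that satisfies
\begin{equation}\label{eq:goal}
\big|\E\exp(\ii\theta Y)-\exp(-|\theta|^p)\big|\le15\eta(1+\theta^2)\qquad\text{for all }\theta\in\R
\end{equation}
has a distribution function uniformly within $\epsilon$ of that of $S_p$. Next, take a rational $0<\beta\le\min(\beta_0,\epsilon/5)$ and an integer $H\ge1$ with $\int_H^\infty g^2\le2\eta$. Then
\begin{equation}\label{eq:cut}
\psi_{(H,\infty)}(x)\le\eta\norm{x}_2^2\le\eta\norm{x}_p^2.
\end{equation}
The numbers in Algorithm~\ref{alg} satisfy $K_j\ge K_0^{(1+\beta)^{j-1}}$ and $K_{j-1}\ge K_j^{1-\beta}$ for $j\ge1$. Take an integer $K_0$ so large that Lemma~\ref{lem:window} applies to all $K\ge K_0$, and that $\sum_{j\ge1}K_0^{-\beta(1+\beta)^{j-1}}\le\eta$. None of these constants depends on $n$.

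\emph{Part 1.} Let $A$ be the output of Algorithm~\ref{alg}. The first $T$ matrices in the list have $O(n)$ rows each, and $T$ is a constant. In the bound of Lemma~\ref{lem:sum}, the matrix in position $T+j$ contributes at most
\begin{equation}\label{eq:rows}
2Hn\,K_0^{-\beta(1+\beta)^{j-1}}(2/\eta)^{O((T+j)^2)}.
\end{equation}
This is $O(n)$ uniformly in $j$. Hence $N\le Cn$, and $A$ is explicit.

Let $\norm{x}_p=1$, and let $Y$ be a uniformly random coordinate of $Ax$, so that $\E\exp(\ii\theta Y)=\chi_A(\theta x)$. The windows are disjoint and cover $(0,H]$. We apply Lemma~\ref{lem:sum}, Lemma~\ref{lem:first}, \eqref{eq:w2} and \eqref{eq:cut} to $\theta x$, in that order, and use \eqref{eq:levy}. This gives
\[
\big|\chi_A(\theta x)-\exp(-|\theta|^p)\big|\le\eta+\big(\eta+2\eta|\theta|^p\big)+\big(6\eta|\theta|^p+4\eta\big)+\eta\theta^2.
\]
This implies \eqref{eq:goal}, and so \eqref{eq:cdf} holds. In the same way, \eqref{eq:w1} and the one-sided bounds in Lemmas~\ref{lem:first} and \ref{lem:sum} give
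\[
1-\E\cos(\theta Y)\le3(C_p+3)|\theta|^p.
\]
Every real random variable satisfies the truncation inequality
\begin{equation}\label{eq:trunc}
\Pr[|Y|>s]\le\frac s2\int_{-2/s}^{2/s}\big(1-\E\cos(\theta Y)\big)\,d\theta.
\end{equation}
Thus \eqref{eq:tail} holds with $L_p=24(C_p+3)$.

\emph{Part 2.} Let $n>K_0$, and run Algorithm~\ref{alg} with an empty list in line 1. Now $T=0$ in \eqref{eq:rows}. The supremum of that expression over $j$, divided by $n$, tends to zero as $K_0\to\infty$. By enlarging $K_0$ we can therefore make $N$ an arbitrarily small multiple of $n$. Repeating all rows equally often then brings $N$ into $[\epsilon n/2,\epsilon n]$ and changes no histogram.

The proof of \eqref{eq:tail} is unchanged. In the proof of \eqref{eq:goal}, the error from Lemma~\ref{lem:first} is replaced by the omitted quantity $\psi_{(0,K_0/n]}(\theta x)$. Since $1-\cos z\le|z|$ and $p>1$,
\[
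\psi_{(0,K_0/n]}(\theta x)\le|\theta|\,\norm{x}_1\int_0^{K_0/n}g=O_p\big(|\theta|\,\norm{x}_1(K_0/n)^{1-1/p}\big).
\]
If $\norm{x}_1\le c\,n^{1-1/p}$ and $c$ is small, this is at most $\eta|\theta|$. So \eqref{eq:goal} holds again.

\emph{Fast multiplication.} One window requires $O(nD)$ operations to form the vectors $v^b$, followed by $M$ cyclic convolutions of length $P$. This costs $O(n^{1+4\beta}\log n)$. Each step of Lemma~\ref{lem:sum} costs $O(n)$ additions, and there are $O(\log\log n)$ windows. The total is $O(n^{1+\epsilon})$.
\end{proof}

\section{Applications}\label{sec:apps}

Suppose that a random variable $Y$ satisfies \eqref{eq:cdf} and \eqref{eq:tail} in place of $(Ax)_r$, with accuracy $\delta$ in place of $\epsilon$. By \eqref{eq:trunc}, $\Pr[|S_p|>s]\le8s^{-p}\le L_ps^{-p}$. Hence, for $0<q<p$,
\begin{equation}\label{eq:mom}
\int_0^\infty qs^{q-1}\big|\Pr[|Y|>s]-\Pr[|S_p|>s]\big|\,ds\le\int_0^\infty qs^{q-1}\min(2\delta,L_ps^{-p})\,ds.
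\end{equation}
The right side tends to zero with $\delta$, because $L_p$ does not depend on $\delta$. For $p>1$, the bound \eqref{eq:tail} also gives a constant $C_1=C_1(p)$ such that the matrices in both parts of Theorem~\ref{thm:main} satisfy
\begin{equation}\label{eq:upper}
\norm{Az}_1/N\le C_1\norm{z}_p\qquad\text{for all }z.
\end{equation}

\subsection{$L_0$ adversaries}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
We follow the argument used for Gaussian matrices in \cite{DMT07,KP19}. Define
\[
\Delta(Y)=\int_0^\infty\Big(\Pr[|Y|>s]-2\min\big(\rho,\Pr[|Y|>s]\big)\Big)\,ds.
\]
If $Y$ is a random coordinate of $v\in\R^N$ and $|E|\le\rho N$, then $(\norm{v_{E^c}}_1-\norm{v_E}_1)/N\ge\Delta(Y)$.

We may assume $\rho>0$. Define $s_0$ by $\Pr[|Z|>s_0]=\rho$. Then $\Delta(Z)=\sqrt{2/\pi}\,(1-2\exp(-s_0^2/2))$, which is positive because $\rho<\rho^*$. By dominated convergence, $\Delta(S_p)\to\sqrt2\,\Delta(Z)$ as $p\to2$. Fix $p\in(1,2)$ with $\Delta(S_p)=2\gamma>0$.

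The function $u\mapsto u-2\min(\rho,u)$ is $1$-Lipschitz. By \eqref{eq:mom} with $q=1$, we can choose $\delta\le\epsilon$ so that \eqref{eq:cdf} and \eqref{eq:tail} with accuracy $\delta$ imply $\Delta(Y)\ge\gamma$. Take $A$ from the corresponding part of Theorem~\ref{thm:main} with this accuracy. In part 2, repeat the rows so that $\epsilon n/2\le N\le\epsilon n$.

Let $E$ be the support of $e$, let $z=x-x'$, and put
\[
\Phi=\big(\norm{(Az)_{E^c}}_1-\norm{(Az)_E}_1\big)/N.
\]
The triangle inequality, applied separately on $E$ and $E^c$, gives
\begin{equation}\label{eq:res}
\big(\norm{y-Ax'}_1-\norm{y-Ax}_1\big)/N\ge\Phi-2\norm{\xi}_1/N.
\end{equation}
In part 1 the left side is at most zero, and $\Phi\ge\gamma\norm{z}_p$. Hence $\norm{z}_p\le2\norm{\xi}_1/(\gamma N)$.

For part 2, let $c_0$ be the constant $c$ of Theorem~\ref{thm:main}, and set $\lambda=(\gamma+C_1)n^{1/p-1}/c_0$. We claim that
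\[
\Phi+\lambda\norm{z}_1\ge\gamma\norm{z}_p.
\]
If $\norm{z}_1\le c_0n^{1-1/p}\norm{z}_p$, then already $\Phi\ge\gamma\norm{z}_p$. Otherwise $\lambda\norm{z}_1\ge(\gamma+C_1)\norm{z}_p$, while $\Phi\ge-C_1\norm{z}_p$ by \eqref{eq:upper}. This proves the claim. Splitting the coordinates at the $k$ largest entries of $x$ and using H\"older's inequality, we also have
\[
\norm{x'}_1-\norm{x}_1\ge\norm{z}_1-2k^{1-1/p}\norm{z}_p-2\norm{x_{t(k)}}_1.
\]
Add $\lambda$ times this inequality to \eqref{eq:res}. Since $x'$ is a minimizer, we get
\[
\gamma\norm{z}_p\le2\lambda k^{1-1/p}\norm{z}_p+2\lambda\norm{x_{t(k)}}_1+2\norm{\xi}_1/N.
\]
If $k\le cn$ for a small enough $c$, then $2\lambda k^{1-1/p}\le\gamma/2$, and the stated bound follows.
\end{proof}

\subsection{Embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
For part 1, take $A$ from part 1 of Theorem~\ref{thm:main} with small accuracy $\delta$. By \eqref{eq:mom}, $\norm{Ax}_q^q/N$ is as close as we wish to the finite positive number $\E|S_p|^q$, uniformly over $\norm{x}_p=1$. So $A$ has distortion at most $1+\epsilon$.

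For part 2 we may assume that $n$ is large, since otherwise the identity map suffices, and that $\epsilon\le1/10$. As in the random construction of \cite{FG11}, we stack a multiple of the identity on a short matrix. Take $A$ and $c$ from part 2 of Theorem~\ref{thm:main}, and let
\[
Ux=\big(n^{1/p-1}x,\ Ax/N\big)\in\R^{n+N}.
\]
Suppose that $\norm{x}_p=1$. H\"older's inequality and \eqref{eq:upper} give $\norm{Ux}_1\le1+C_1$. If $\norm{x}_1>c\,n^{1-1/p}$, the first block gives $\norm{Ux}_1\ge c$. Otherwise \eqref{eq:cdf} holds, so at least $3N/10$ coordinates of $Ax$ exceed the median $m_p>0$ of $|S_p|$ in absolute value. In that case $\norm{Ux}_1\ge3m_p/10$.
\end{proof}

\end{document}
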